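# On Resetting Variable Metric Methods for Logarithmic Barrier Functions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Pearson observed that variable metric methods can be very slow on barrier functions unless their matrix is periodically reset. It is proved here that this happens with exact line searches, in exact arithmetic, and in two variables.

On the fixed function $z-r\log(z-t^2)$, with $r$ small, there are explicit starting points with arbitrarily large initial gap from which the DFP and BFGS methods need a number of searches proportional to that gap. Periodic resets to the identity reduce the number to the order of its logarithm. The linear count is the worst possible for self-concordant functions of two variables.

The same mechanism operates in any planar convex program with a linear objective whose first search meets a single smooth, curved constraint at a nonoptimal point. For an explicit set of barrier parameters $r\to0$, escape from that point takes $\Omega(1/r)$ searches without resets and $\Theta(r^{-1/2})$ with periodic resets. For these $r$, no rule that leaves at least two steps between resets has a better order.

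## 1. INTRODUCTION

### General

Let $c_1,\dots,c_J$ be concave functions, let $a$ be a vector and let $r>0$. Consider the minimization of

$$P(x)=a'x-r\sum_j\log c_j(x).\tag{1}$$

This is the subproblem of the Sequential Unconstrained Minimization Technique for a linear objective. A variable metric method minimizes $P$ along $d_i=H_i'g_i$ and then updates $H_i$. In the *normal mode* the updating goes on indefinitely. In the *reset mode* $H_i$ is periodically replaced by a fixed positive definite matrix $R$.

Pearson [1] proved $n$-step termination on quadratics for a class of these methods and tested both modes. He found resetting unhelpful on polynomials but helpful on barrier functions. On one problem with quadratic constraints, the Davidon-Fletcher-Powell (DFP) method took 406 searches in the normal mode and 97 in the reset mode. This paper determines how large such a difference can be in two variables.

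Earlier results do not settle the question. Reset methods were studied by McCormick and Pearson [2]. The benefits of restarting conjugate gradients found by Luenberger [3] for penalty functions, and by Crowder and Wolfe [4] for quadratics, concern asymptotic rates. Jin, Jiang and Mokhtari [5] give global upper bounds for BFGS with exact searches on strongly convex functions. Jin and Mokhtari [6] treat strongly self-concordant functions with Wolfe searches, and their bounds are at least quadratic in a large initial gap.

Among the lower bounds, that of Powell [7] uses unit steps, that of Ding et al. [8] uses a dimension growing with the iteration count, and that of Liu, Li and Wen [9] concerns the local order. Powell [10] showed that Karmarkar's algorithm can be slow near a nearly circular boundary. Orbits that are periodic after rescaling are a familiar source of counterexamples, as in Dai [11]. Here the function is a standard barrier, and the methods enter the slow regime from ordinary starting data.

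Sec 2 proves a general upper bound. Sec 3 reduces the iteration near a parabola to a map of two scalars and finds a trapping region for it. Sec 4 counts the searches in both modes, and Sec 5 treats general constraints.

### Notation

A prime denotes transposition. At iteration $i$, $g_i$ is the gradient, $s_i=x_{i+1}-x_i$ and $y_i=g_{i+1}-g_i$. A subscript $+$ marks the next iterate. Every search finds the exact minimum on the whole line.

A *run* consists of an initial or reset step and all the following steps before the next reset. These following steps are called *conjugate*. **Every completed run is assumed to contain at least two steps.** Pearson's runs have $n$ or $n+1$ steps.

The lower bounds for a fixed initial matrix use the set

$$\Lambda=\bigcup_{j\ge0}\left[13^{2^j},\,17^{2^j}\right],$$

which contains $2^{2^j}$ for every $j\ge2$.

## 2. PROPERTIES OF THE METHODS IN TWO VARIABLES

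The first lemma is the known coincidence of these methods under exact searches; compare Dixon [12] and Powell [13].

**Lemma 1.** On a convex function of two variables, suppose that $g_{i+1}\ne0$, $s_i'y_i>0$, $H_{i+1}y_i=s_i$ and $H_{i+1}$ is nonsingular. Then the next search line is the line through $x_{i+1}$ orthogonal to $y_i$. The step along it is nonzero, and $s_{i+1}'y_{i+1}>0$.

Proof: We have $d_{i+1}\neq0$ and $y_i'd_{i+1}=s_i'g_{i+1}=0$. Since $s_i'y_i>0$, the direction $d_{i+1}$ is not parallel to $s_i$. Hence $g_{i+1}'d_{i+1}\neq0$, and $s_{i+1}'y_{i+1}=-g_{i+1}'s_{i+1}>0$. ∎

The lemma covers DFP and BFGS, whose matrices stay positive definite. Pearson's Algorithms 2 and 3 multiply $\det H_i$ by $s_i'H_i^{-1}s_i/s_i'y_i$ and $s_i'y_i/y_i'H_iy_i$, respectively. The first numerator is a nonzero multiple of $g_i's_i$. Both algorithms are therefore covered, the latter as long as its update is defined. His projected gradient Algorithm 1 generates the same lines as the reset mode with runs of length two. All results below apply to each of these methods.

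Let $\phi$ be a standard self-concordant function with positive definite Hessian and a minimizer. Write $\|s\|_x^2=s'\nabla^2\phi(x)s$ and $\psi(\lambda)=\lambda-\log(1+\lambda)$. With $g=\nabla\phi(x)$, the following facts are in [14, Sec 4.1].

- (a) $\phi(x+s)\ge\phi(x)+g's+\psi(\|s\|_x)$.
- (b) If $\|s\|_x\le\frac12$, the Hessian at $x+s$ lies between $\frac14$ and $4$ times the Hessian at $x$.
- (c) An exact search along $d$ lowers $\phi$ by at least $\psi(|g'd|/\|d\|_x)$.
- (d) If $g$ has dual norm $\lambda\le\frac12$, then $\phi(x)-\min\phi\le\lambda^2$.

### Theorem 1

Let such a $\phi$ have two variables, and put $G_i=\phi(x_i)-\min\phi$. In the normal mode, or with any resets, the gap falls from $G_i$ to at most $\eta\in(0,1]$ within $O(1+G_i+\log(1/\eta))$ further searches. The constant is absolute.

Proof: Suppose that step $i+1$ is conjugate. We show that

$$G_{i+2}\le G_i-2^{-12}\min(1,G_i).\tag{2}$$

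This is clear if step $i$ lowers $\phi$ by at least $\psi(\frac12)$. Otherwise (a), applied at $x_{i+1}$, gives $\|s_i\|_{x_{i+1}}<\frac12$.

Choose coordinates in which the Hessian at $x_{i+1}$ is $I$. By (b), the angle between $s_i$ and $y_i$ has cosine at least $1/16$. In the plane, $g_{i+1}\perp s_i$ and $d_{i+1}\perp y_i$ imply the same bound for the lines spanned by $g_{i+1}$ and $d_{i+1}$.

By (d), $|g_{i+1}|\ge\min(\frac12,\sqrt{G_{i+1}})$. Since $\psi(\lambda)\ge\lambda^2/4$ on $[0,1]$, fact (c) shows that step $i+1$ lowers $\phi$ by at least $2^{-12}\min(1,G_{i+1})$. Eq 2 follows. One of any two consecutive steps is conjugate, which proves the theorem. ∎

## 3. THE SCALED RECURRENCE

Consider the program of minimizing $z$ subject to $z\ge t^2$. Its barrier function is

$$P(t,z)=z-r\log u,\qquad u=z-t^2.\tag{3}$$

The function $P/r$ is standard self-concordant, and its gap is

$$G=\frac{P-\min P}{r}=\frac{t^2}{r}+\left(\frac ur-1-\log\frac ur\right).\tag{4}$$

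Let the search line have slope $m=dz/dt\neq0$, and put $\beta=m-2t$. A displacement $\tau$ in $t$ changes the slack to $u+\beta\tau-\tau^2$. Let $v=\beta-2\tau$ be the derivative of the slack at the line minimum. For a nonzero step with $\beta+v\ne0$,

$$u_+=\frac{rv}{m},\qquad v^2+4u_+=\beta^2+4u,\qquad \tau=\frac{2(u_+-u)}{\beta+v},\qquad \beta_+=-\frac{4u_+}{\beta+v}.\tag{5}$$

Here $\beta_+$ belongs to the next conjugate line. The first equation is the stationarity condition, and the next two are identities. For the last, note that $y=r(\nabla u/u-\nabla u_+/u_+)$. Lemma 1 therefore gives $\beta_+/u_+=(\beta_++2\tau)/u$, and the formula follows.

### Definition

For $m<0$ put $\ell=r/|m|$ and $\varepsilon=r/m^2$. The *state* is $(q,b)=(u/\ell^2,\ \beta/\ell)$. Define

$$Q=\sqrt{b^2+4q+4}-2,\qquad B=\frac{4Q}{Q-b},\qquad \sigma=\frac{b+Q}{2}.\tag{6}$$

**Lemma 2.** If $\sigma\neq0$ and $Q\ne b$, then $t_+=t+\ell\sigma$, $z_+=z-r\sigma$ and $u_+=\ell^2Q$. If also $\nu=1-\varepsilon(Q+B)>0$, the next conjugate line has

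$$m_+=\nu m,\qquad \varepsilon_+=\varepsilon/\nu^2,\qquad (q_+,b_+)=(\nu^2Q,\ \nu B).$$

Proof: The first two parts of Eq 5 give $v=-\ell Q$ and $u_+=\ell^2Q$. Then $\tau=(\beta-v)/2=\ell\sigma$ and $\beta_+=\ell B$. Finally $m_+=\beta_++m-v=m+\ell(B+Q)$. ∎

Thus, for small $\varepsilon$, the state nearly follows the map $(q,b)\mapsto(Q,B)$, which contains no parameters.

Fix $\delta=10^{-4}$. A *$\delta$-orbit* is a sequence of states in which $q_{i+1}/Q_i$ and $b_{i+1}/B_i$ lie in $[e^{-\delta},e^{\delta}]$. A state is *boxed* if it lies in one of the seven boxes of Table 1.

**TABLE 1. The boxes and bounds for their images**

| Box | $q$ | $b$ | $Q$ | $B$ | Next |
|---|---|---|---|---|---|
| $E_0$ | [49.9, 66.5] | [4.24, 4.39] | [12.885, 15.009] | [5.580, 6.057] | $E_1$ |
| $E_1$ | [12.88, 15.02] | [5.57, 6.06] | [7.302, 8.041] | [14.209, 19.697] | $E_2$ |
| $E_2$ | [7.3, 8.05] | [14.2, 19.7] | [13.32, 18.60] | [−69.02, −60.3] | $F_3$ |
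| $F_0$ | [54, 68] | [1.96, 2.01] | [12.96, 14.735] | [4.613, 4.734] | $F_1$ |
| $F_1$ | [12.9, 14.74] | [4.61, 4.74] | [6.766, 7.243] | [11.184, 13.048] | $F_2$ |
| $F_2$ | [6.7, 7.25] | [11.18, 13.1] | [10.48, 12.31] | [−69.26, −56.02] | $F_3$ |
| $F_3$ | [10, 19] | [−69.3, −55.9] | [54.29, 67.88] | [1.970, 1.980] | $F_0$ |

**Lemma 3.** A $\delta$-orbit that enters a box follows the last column of Table 1 thereafter. Over each circuit of $F_0,\dots,F_3$ the sum of $\sigma$ lies between 22 and 27. On boxed states, $Q+|B|<90$, $\frac12\le|\sigma|\le20$, and $Q/q$ is bounded away from 1.

Proof: The image bounds are verified in App A. Each stays inside the next box after multiplication by $e^{\pm\delta}$. On $F_0,F_1,F_2$ the table gives $\sigma\in[7.4,8.4]$, $[5.6,6]$ and $[10.8,12.8]$. On $F_3$ we have $0<\sqrt{b^2+4q+4}-|b|<1$, so $-1<\sigma<-\frac12$. The other assertions can be read from the table. ∎

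Call a state *high* if $q\ge400$ and $b^2\le q$. For such states Eq 6 gives

$$1.9\sqrt q\le Q\le2.3\sqrt q,\qquad 2.6\le B\le8.5,\qquad 0.4\sqrt q\le\sigma\le2\sqrt q.\tag{7}$$

**Lemma 4.** Fix $C\ge1$, and let $D\in\Lambda$ be sufficiently large. A $\delta$-orbit with a high initial state and $D/C\le q_0\le CD$ consists of high states until it enters $E_0$. It does so after $O(\log\log D)$ steps. The sum of $\sqrt{q_i}$ over the high states is $O(\sqrt D)$.

Proof: Let $13^{2^j}\le D\le17^{2^j}$, and put $w_i=(q_i+2)/4$. By Eqs 6 and 7, states 1 and 2 are high, $b_2\in[3.9,4.4]$, and $\log w_2=\frac14\log D+O(1)$.

Suppose that $w_i\ge165$ and $b_i\in[3.9,4.4]$. Then state $i$ is high, $Q_i>49.3$, and $b_{i+1}\in[3.9,4.4]$. Moreover

$$\left(\frac{Q_i+2}{4}\right)^2=w_i+\frac{b_i^2-4}{16}\in[w_i,\,w_i+1].$$

It follows that $-\delta\le\log w_{i+1}-\frac12\log w_i\le\delta+\frac1{330}$. As long as the supposition has held at all earlier indices from 2 on, summation gives

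$$-2\delta-C'2^{-i}\le\log w_i-2^{-i}\log D\le2\delta+\tfrac1{165}+C'2^{-i},\tag{8}$$

where $C'$ depends only on $C$.

For $i<j$ we have $2^{-i}(\log D-C')\ge\log169-o(1)$. Thus $w_i\ge165$, and the induction continues to $i=j$. There Eq 8 gives $49.95<q_j<66.45$ for large $D$. Hence $Q_{j-1}\in[49.9,66.5]$ and $B_{j-1}\in[4.249,4.387]$, so state $j$ lies in $E_0$.

The bound on the sum holds because $q_{i+1}\le3\sqrt{q_i}\le q_i/4$ on high states. ∎

For a bounded number of steps the set $\Lambda$ is not needed.

**Lemma 5.** Fix $p$. If $q_0\to\infty$ and $b_0^2/q_0\to0$, the first $p$ states of a $\delta$-orbit are eventually high. Also $\sigma_0=(1+o(1))\sqrt{q_0}$, and $\sigma_i=O(q_0^{1/4})$ for $0<i<p$.

Proof: This is immediate from Eqs 6 and 7. ∎

## 4. THE TWO MODES ON A PARABOLA

Fix $K\ge1$. For $T\ge1/K$ put $D=T^2/r$, and consider two kinds of starting data for Eq 3.

- **Start I.** $x_0=(-T,\ T^2+u_0)$ with $T^2/K\le u_0\le KT^2$, and $H_0=I$.
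- **Start II.** $x_0=(-T,\ T^2+15r^2/T^2)$, and $H_0=[\nabla^2P(x_0)]^{-1}$.

Let $N$ be the number of searches needed to reach $P-\min P\le r$. By Theorem 1, any further accuracy $\eta r$ costs only $O(1+\log(1/\eta))$ more searches.

### Theorem 2

(i) There is $r_0(K)>0$ such that, for $r\le r_0$ and $T\ge1/K$, the normal mode satisfies

$$\frac{T^2}{7r}\le N\le\frac{T^2}{5r}.$$

This holds from Start I whenever $D\in\Lambda$, and from Start II for every $D$.

(ii) Fix $p\ge2$, and reset the matrix to $I$ every $p$ steps. From either start, and for every $D$,

$$N=(1+o(1))\,\frac{p\,\operatorname{arsinh}(2T)}{2\sqrt r}\qquad(r\to0),$$

uniformly in $T\ge1/K$ and in $u_0$.

Proof: *The starting states.* From Start I the first line has slope $m=-(u_0-r)/(2Tr)$, which is of order $T/r$. Thus $\beta=m(1+O(r))$. Eq 5 gives in turn

$$v=m(1+O(r)),\qquad u_1=r(1+O(r)),\qquad \tau=O(rT),\qquad \beta_1=O(r^2/T).\tag{9}$$

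Therefore $m_1=-2T(1+O(r))$ and $z_1=T^2(1+O(r))$. The state at $x_1$ is high, with $q_1=4D(1+O(r))$, $b_1=O(r)$ and $\varepsilon_1=O(1/D)$.

For Start II use the coordinates $\tau$ and $\Delta z+2T\tau$ centered at $x_0$. The gradient is $(-2T,\ 1-r/u)$ and the Hessian is $\operatorname{diag}(2r/u,\ r/u^2)$. The first line thus has $\beta=(r-u)/T$. Its state tends to $(60,2)$ as $D\to\infty$, so it lies in $F_0$ for small $r$. Again $\varepsilon=O(1/D)$.

*Part (i).* From Start I, apply Lemmas 2 and 4 inductively. Over the high states the sum of $\varepsilon(Q+B)$ is $O(D^{-1/2})$. Hence $\varepsilon$ stays $O(1/D)$ and the states form a $\delta$-orbit. This orbit reaches $F_3$ in $O(\log\log D)$ steps, during which $z$ changes by $O(r\sqrt D)=o(T^2)$.

Put $\varepsilon_*=\delta/400$. On a boxed state with $\varepsilon\le\varepsilon_*$ we have $|\log\nu^2|\le\delta$. So from either start the iteration circulates through $F_0,\dots,F_3$ until $\varepsilon>\varepsilon_*$. Each circuit lowers $z$ by between $22r$ and $27r$. Since $z>0$, there is a first index $i_*$ with $\varepsilon>\varepsilon_*$.

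At that index the state is boxed and $\varepsilon\le2\varepsilon_*$. The identities

$$\frac{t^2}{r}=\frac{(1+\varepsilon b)^2}{4\varepsilon},\qquad \frac ur=\varepsilon q$$

and Eq 4 show that $z=O(r)$ and $1<G=O(1)$ there. Hence

$$(4/27-o(1))D\le i_*\le(4/22+o(1))D.$$

Since $P$ decreases at every step, $N>i_*$. By Theorem 1, $N\le i_*+O(1)$. This proves (i).

*Part (ii).* Put $M=-2t$ and $h=r(1+M^2)/M^2$. In the next two steps $M>0$, and $o(1)$ refers to $h\to0$ with $p$ fixed.

(a) Suppose that the first conjugate step of a run begins with

$$r/2\le u\le2r(1+M^2),\qquad \beta^2\le5ru.\tag{10}$$

Then $m=-M(1+o(1))$, $q\ge1/(3h)$, $b^2/q\le5r$ and $\varepsilon\sqrt q=O(\sqrt h)$. Lemmas 2 and 5 therefore apply, with every $\nu=1+o(1)$. The $p-1$ conjugate steps increase $t$ by $(1+o(1))\sqrt u$, which is $o(M)$. They leave a slack $\ell^2O(\sqrt q)=o(u)$, and the last line has slope $-M(1+o(1))$.

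(b) Suppose that a reset follows a line of slope $-M(1+o(1))$, and that $u=o(r(1+M^2))$. The gradient is orthogonal to that line. The new line thus has

$$m=\frac{1+o(1)}{M},\qquad \beta=(1+o(1))\frac{1+M^2}{M}.$$

In the equation $v^2+4rv/m=\beta^2+4u$ we have $r/m=O(r)\beta$ and $u=o(\beta^2)$. Hence $v=(1+o(1))\beta$, and Eq 5 gives

$$u_+=(1+o(1))\,r(1+M^2),\qquad \tau=(1+o(1))\,rM,\qquad \beta_+=-(2+o(1))\,rM.$$

In particular Eq 10 holds again.

For Start I, Eq 9 supplies the hypothesis of (a). For Start II, the first $p$ states are boxed, so the first run moves $t$ by $O(r/T)$ and supplies the hypothesis of (b). Thereafter (a) and (b) alternate while $h$ is small. Each run after the first lowers $M$ by $(2+o(1))\sqrt{r(1+M^2)}$. It therefore lowers $\operatorname{arsinh}M$ by $(2+o(1))\sqrt r$.

Fix a small $h_0$, take $r$ much smaller, and stop after the first reset step that ends with $h>h_0$. There $M$ is of order $\sqrt{r/h_0}$ and $u$ is of order $r$, so $1<G=O(1/h_0)$. Theorem 1 bounds the remaining searches by $O(1/h_0)$. Letting $r\to0$ and then $h_0\to0$ proves (ii). ∎

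**Corollary 2.1.** Fix $p\ge2$ and a sufficiently small $r$. Start from $(-T,2T^2)$ with $H_0=I$, and let $T\to\infty$ with $T^2/r\in\Lambda$. The normal mode needs $\Theta(G_0)$ searches, whereas resetting every $p$ steps needs $\Theta(\log G_0)$.

Proof: By Eq 4, $G_0=(2+o(1))T^2/r$. ∎

**Corollary 2.2.** On standard self-concordant functions of two variables, the worst-case number of searches that the normal mode needs to reduce a large gap $G_0$ to 1 is $\Theta(G_0)$. This remains true when $H_0$ is the exact inverse Hessian.

Proof: Theorem 1 gives the upper bound. Start II has $G_0=D+O(\log D)$ and gives the lower bound. ∎

For DFP and BFGS, Theorem 2 also holds in every dimension. Replace $t^2$ by the squared norm of a vector, and start in a plane containing the $z$ axis. The matrices remain block diagonal, so the iterates stay in that plane.

## 5. GENERAL CONSTRAINTS

Return to Eq 1, with concave $C^3$ functions $c_j$ on the plane. Fix a strictly feasible $x_0$ and a symmetric positive definite $R=H_0$. Assume that the ray from $x_0$ along $-Ra$ first meets the boundary at a point $\bar x$ where

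- exactly one constraint, denoted $c$, vanishes;
- the curve $c=0$ has nonzero curvature;
- $\nabla c(\bar x)$ is not parallel to $a$.

The last condition says that $\bar x$ is not optimal. On a small disc about $\bar x$, the objective therefore exceeds its infimum by at least a fixed amount.

### Theorem 3

For every sufficiently small disc $U$ about $\bar x$ there is $\gamma>0$ such that the following hold for all sufficiently small $r$. The iterate $x_1$ lies in $U$. Let $N\ge2$ be the first index with $x_N\notin U$.

(i) If $1/r\in\Lambda$, and any rule whatever has made $S$ resets to $R$ before $x_N$, then

$$(S+1)\sqrt r+Nr\ge\gamma.$$

(ii) If the matrix is reset to $R$ every $p$ steps, with $p\ge2$ fixed, then $N=\Theta(r^{-1/2})$ as $r\to0$, with no restriction to $\Lambda$.

Proof: Concavity gives $\nabla c(\bar x)'(x_0-\bar x)\ge c(x_0)>0$, and so $a'R\nabla c(\bar x)>0$. Take $U$ small enough that the following hold on the disc of twice its radius.

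- The other constraints are bounded away from zero.
- For unit vectors $d$ near the tangent at $\bar x$, suitably oriented, $\mu=-a'd$ and $k=-\frac12d'\nabla^2c\,d$ lie between positive constants.
- For unit vectors $e$ near the direction of $R\nabla c(\bar x)$, both $a'e$ and $\nabla c'e$ lie between positive constants.

For a nearly tangent line define

$$\ell=\frac r\mu,\qquad q=\frac{c}{k\ell^2},\qquad b=\frac{\nabla c'd}{k\ell}.$$

After a step of length $|\tau|$ in the larger disc, $y=r(\nabla c/c-\nabla c_+/c_+)+O(r|\tau|)$. The next conjugate unit direction therefore satisfies

$$(\nabla c_+'d_+)\,\frac{c-c_+}{c_+}=(\nabla c-\nabla c_+)'d_++O(c|\tau|).\tag{11}$$

*The initial step.* Its direction is $-Ra+O(r)$. The stationarity condition gives $x_1\to\bar x$, with $c(x_1)$ of order $r$. Since $y_0=-r\nabla c(x_1)/c(x_1)+O(r)$, we get $\nabla c(x_1)'d_1=O(r)$. The state thus has $q$ of order $1/r$ and $b=O(1)$.

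*A later reset step.* Suppose it follows a nearly tangent search that ended with $c=O(r^{3/2})$. The gradient is orthogonal to that search line. The new direction $e$ is therefore near that of $R\nabla c(\bar x)$. Stationarity reads $a'e+O(r)=r\nabla c_+'e/c_+$. So $c_+$ is of order $r$, and the step has length $O(r)$. Eq 11 gives $\nabla c_+'d_+=O(r)$. Again $q$ is of order $1/r$ and $b=O(1)$, with constants independent of the run.

*A conjugate step.* Suppose the state is boxed, or high with $q=O(1/r)$. Let $\theta$ denote factors $1+O(\sqrt r)$, not necessarily equal. We have $c=O(r)$ and $\nabla c'd=O(\sqrt r)$, so the feasible chord has length $O(\sqrt r)$.

Write the step as $\tau=\ell\tilde\sigma$, and put $c_+=k\ell^2\tilde q$. Taylor's theorem and stationarity give

$$\tilde q=q+b\tilde\sigma-\theta\tilde\sigma^2,\qquad 2\theta\tilde\sigma-b=\theta\tilde q.$$

Eliminating $\tilde\sigma$ yields

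$$\tilde q^2+4\tilde q=b^2+4q+O(\sqrt r)(b^2+\tilde q^2).$$

Hence $\tilde q=\theta Q$. On these states $|b+Q|$ is at least a constant times $|b|+Q$, so also $\tilde\sigma=\theta\sigma$.

On these states $Q/q$ is bounded away from 1, and $2\sigma Q/(q-Q)=B$ is bounded. Eq 11 first gives $\nabla c_+'d_+=O(r)$. Thus $d_+=d+O(\sqrt r)$, and $k$ and $\mu$ change by factors $\theta$. The right side of Eq 11 is then $2k\tau\theta$, which gives $\nabla c_+'d_+=k\ell\theta B$. The new state is $(\theta Q,\theta B)$.

For small $r$, then, the conjugate steps of each run form a $\delta$-orbit while the iterates remain in $U$.

For (i), apply Lemmas 3 and 4 with $D=1/r$. The first $j$ conjugate steps of a run have total length $O(\sqrt r+jr)$. Each ends with $c=O(r^{3/2})$, as the analysis of the reset step requires. By induction, the path from $x_1$ to $x_N$ has length $O((S+1)\sqrt r+Nr)$. That length is at least half the radius of $U$.

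For (ii), use Lemma 5 instead. Each conjugate step again ends with $c=O(r^{3/2})$. Apart from the initial step, each run has length $O(\sqrt r)$, so $N=\Omega(r^{-1/2})$. The first conjugate step of a run lowers $a'x$ by $r\tilde\sigma$, which is of order $\sqrt r$. The remaining steps change $a'x$ by $O(r^{3/4})$. Since $a'x$ is bounded on $U$, we get $N=O(r^{-1/2})$. ∎

**Corollary 3.1.** Under the hypotheses of Theorem 3, let $r\to0$ with $1/r\in\Lambda$. Every rule with $S=o(r^{-1/2})$, including the normal mode, needs $\Omega(1/r)$ searches to leave $U$. Every rule needs $\Omega(r^{-1/2})$. Periodic resetting is therefore optimal up to a constant factor.

Proof: Apply part (i), using $S\le N$ for the second assertion, and compare with part (ii). ∎

## 6. CONCLUSIONS

Near a curved constraint, each conjugate step takes roughly the square root of the scaled slack $q$. For the starting data identified above, the normal mode soon reaches a slack of order $r^2$ and stays there, gaining only $O(r)$ per search. A reset restores a slack of order $r$, after which one step gains an amount of order $\sqrt r$. On one fixed barrier function, Pearson's reset changes a linear dependence on the initial gap into a logarithmic one.

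The results assume exact searches and planar iterates, so they do not account for the particular counts in [1]. The lower bound for a fixed initial matrix is proved only for parameters in $\Lambda$. Numerical iteration of Eq 6 suggests that the boxes contain an attracting orbit of period four through about $(58.6,\,1.973)$, with mean $\sigma$ about 6.16. That observation is not used in the proofs. Whether almost every state is attracted to such an orbit is left open.

## Appendix A. VERIFICATION OF TABLE 1

The function $Q$ increases with $q$ and with $|b|$, so its extremes on each box occur at two corners.

Put $\rho=|b|/Q$. This decreases with $q$. Its derivative with respect to $|b|$ has the sign of

$$Q(Q+2)-b^2=4q-2Q.$$

For fixed $q$, therefore, $\rho$ increases while $Q<2q$ and decreases afterwards. Its maximum is $\sqrt{1+1/q}$. Also $B=4/(1-\rho)$ for $b>0$, and $B=4/(1+\rho)$ for $b<0$.

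On $E_0,E_1,F_0,F_1,F_2$ we have $b>0$ and $Q<2q$. The corner values show that $\rho<1$ on the first four boxes and $\rho>1$ on $F_2$. So $B$ is least at the largest $q$ and smallest $b$, and greatest at the opposite corner. On $F_3$ we have $Q>2q$, so $B$ increases with $q$ and with $|b|$. The extreme values are as follows.

| Box | Least $B$ | Greatest $B$ |
|---|---|---|
| $E_0$ | $B(66.5,4.24)\approx5.5806$ | $B(49.9,4.39)\approx6.0565$ |
| $E_1$ | $B(15.02,5.57)\approx14.2100$ | $B(12.88,6.06)\approx19.6959$ |
| $F_0$ | $B(68,1.96)\approx4.6140$ | $B(54,2.01)\approx4.7337$ |
| $F_1$ | $B(14.74,4.61)\approx11.1843$ | $B(12.9,4.74)\approx13.0476$ |
| $F_2$ | $B(7.25,11.18)\approx-69.252$ | $B(6.7,13.1)\approx-56.029$ |
| $F_3$ | $B(10,-55.9)\approx1.9708$ | $B(19,-69.3)\approx1.9792$ |

On $E_2$ the least $\rho$ occurs at $q=8.05$ and at an endpoint in $b$. There $\rho>1$, with $B(8.05,14.2)\approx-69.014$ and $B(8.05,19.7)\approx-67.526$. The bound $\rho\le\sqrt{1+1/7.3}$ gives $B<-60.3$. The entries of Table 1 are these values, and the corner values of $Q$, rounded outward.
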